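\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,latexsym,graphicx}
\newcommand{\xvec}{{\bf x}}
\newcommand{\qed}{\hfill$\Box$}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{On the Effect of Negation on the Worst Case Number of Control Nodes in Boolean Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks which Boolean networks (BNs) with indegree and outdegree $k\geq 2$ need the most control nodes. The known example in which all $n$ nodes must be controlled relies on self-loops. For BNs without self-loops, we determine the order of the worst case over arbitrary Boolean functions. Suppose that, apart from at most $\nu n$ edges, each node either activates all of its targets or represses all of them. Then the fraction of nodes that can be left uncontrolled is $\Theta(1/(k(1+\nu)))$ in the worst case, uniformly for $0\leq\nu\leq k$. As $k\to\infty$, this fraction is $(1+o(1))/(4k\nu)$ if $\nu\to\infty$ and $\nu=o(k)$, and it is $(2+o(1))/k^2$ if $\nu\geq k/4$. In particular, every such BN with monotone functions can be controlled in four steps with at least $n/(16k+4)$ nodes left uncontrolled. For AND functions without negation, the worst case fraction is exactly $1/(2k)$. The main upper bound also has a version for BNs with self-loops.

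{\bf Keywords:} Boolean networks, minimum control node set, monotone functions, negation.
\end{abstract}

\section{Introduction}
A Boolean network (BN) models a gene regulatory network by giving each gene a binary state and a logical update rule \cite{kauffman}. It is controllable if external signals applied to some of its nodes can drive it from any state to any other. Each manipulated gene adds to the cost of an experiment, so one would like to know which features of a BN make many control nodes necessary.

Weiss, Margaliot and Even \cite{weiss} characterized the controllability of conjunctive BNs and showed that minimizing the number of controlled nodes is NP-hard. Sun, Ching and Akutsu \cite{sun} studied bounds on this number for $k$-$k$-BNs, in which all $n$ nodes have indegree and outdegree $k$. For XOR functions, they showed that a fraction $\frac{k-1}{k(k^2-k+1)}$ of the nodes can always be left uncontrolled. For AND functions, they gave a BN in which every node must be controlled, and a general lower bound that grows when nodes occur with both signs. They left the general upper bound and the worst case for AND functions with negation open. Subsequently, Fok et al.\ \cite{fok1} proved that a fraction of order $1/k$ can be left uncontrolled in majority BNs. Fok, Wong and Ching \cite{fok2} obtained best case upper bounds for XOR functions and a general lower bound for majority functions.

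However, each of these general upper bounds concerns one particular function. Moreover, in the worst case example of \cite{sun}, each node is an input of its own AND function and so can never leave the state $0$ by itself. That example does not show how much different nodes can obstruct one another. We therefore ask: \emph{once self-loops are set aside, how hard to control can a BN of degree $k$ be, over all Boolean functions, and how much of the difficulty is due to negation?}

Specifically, let $\nu$ be the average number of edges per node that must be disregarded to make every node a pure activator or a pure repressor. We show that the worst case fraction of uncontrolled nodes has order $1/(k(1+\nu))$, and we find the asymptotic constant in two ranges of $\nu$. Thus mixed signs can cost a factor of order $k$, whereas replacing AND by arbitrary monotone functions costs at most a constant factor. The results are listed in Table \ref{tab}. As in \cite{sun}, a general upper bound holds for every BN of a class, and a worst case lower bound holds for some BN of the class.

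\begin{table}[h]
\centering
\caption{Summary of results for $k$-$k$-BNs without self-loops. An entry $L$ stands for $(1-1/L)n$ control nodes. The parameter $\nu$ and the sets $M_r$ are defined in Section \ref{sec:def}.}
\label{tab}
\smallskip
\renewcommand{\arraystretch}{1.3}
\resizebox{\linewidth}{!}{
\begin{tabular}{|l|l|c|l|}
\hline
 & Functions & $L$ & Kind of bound\\ \hline
Proposition \ref{prop:and} & simple AND & $2k$ & Worst case lower bound\\ \hline
Theorem \ref{thm:and} & simple AND & $2k$ & General upper bound\\ \hline
Proposition \ref{prop:neg} & AND with negation, $V=M_r$, $r\geq1$ & $2r(k-r)+1$ & Worst case lower bound\\ \hline
Theorem \ref{thm:neg} & AND with negation & $\frac2n\sum_r r(k-r)|M_r|+4k-1$ & General upper bound\\ \hline
Proposition \ref{prop:mix} & AND and OR, $\nu\leq r$, $1\leq r\leq\frac k2-1$ & $4r(k-2r-1)+2$ & Worst case lower bound\\ \hline
Theorem \ref{thm:all} & arbitrary & $\lfloor k^2/2\rfloor+4k-1$ & General upper bound\\ \hline
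Theorem \ref{thm:main} & arbitrary & $2\big(\sqrt{2k+1+2(k-1)\nu}+\sqrt{2k}\big)^2$ & General upper bound\\ \hline
\end{tabular}}
\end{table}

The main result is Theorem \ref{thm:main}. Selecting nodes with disjoint sets of inputs guarantees only about $n/k^2$ uncontrolled nodes. To do better, the uncontrolled nodes must share inputs, and for general monotone functions it is not clear which values the shared inputs should take. We show that either a common constant value works for many nodes, or some set of inputs resets many other nodes at once. In the second case the past states of those nodes can be erased, and a lemma on families of monotone functions (Lemma \ref{lem:mono}) then gives control over enough of them.

\section{Problem Definition}\label{sec:def}
A BN $N$ has a set of nodes $V=\{1,\ldots,n\}$, a state $\xvec(t)=[x_1(t),\ldots,x_n(t)]\in\{0,1\}^n$, and Boolean functions $f_1,\ldots,f_n$. There is an edge $(i,j)$, and $i$ is an \emph{input} of $j$, if $f_j$ depends essentially on $x_i$. An edge $(j,j)$ is a \emph{self-loop}; it counts toward both degrees of $j$. Let $\Gamma^-(j)$ be the set of inputs of $j$, and let $\Gamma^-(S)=\bigcup_{j\in S}\Gamma^-(j)$. Throughout, $k\geq2$.

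We use the control model of \cite{sun}. For $U\subseteq V$, the dynamics is
\begin{eqnarray*}
x_j(t+1)&=&f_j(\xvec(t)),\quad j\notin U,\\
x_j(t+1)&=&u_j(t)\oplus f_j(\xvec(t)),\quad j\in U.
\end{eqnarray*}
The set $U$ is a \emph{control node set} if, for all states $\xvec^0$ and $\xvec^T$, some signals $u_j(t)\in\{0,1\}$ lead from $\xvec(0)=\xvec^0$ to $\xvec(t)=\xvec^T$ at some time $t$. The signals can give the nodes of $U$ arbitrary values at all times $t\geq1$, so we specify these values instead of the signals. Let $c(N)$ be the minimum size of a control node set.

Next, choose a sign $\sigma_i\in\{0,1\}$ for each node and write $z_i=x_i\oplus\sigma_i$. An edge $(i,j)$ with $i\neq j$ is \emph{concordant} if $f_j$ is nondecreasing in $z_i$, and \emph{discordant} otherwise. Let $\mu(N)$ be the minimum number of discordant edges over all choices of signs, and let $\nu(N)=\mu(N)/n$. If all functions are monotone (that is, nondecreasing), then $\nu(N)=0$. Every $k$-$k$-BN has $\nu(N)\leq k$.

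In a \emph{$k$-$k$-AND-BN with negation}, each function is a conjunction of literals; the BN is \emph{simple} if no literal is negated. For $0\leq r\leq k/2$, let $M_r$ be the set of nodes that occur $r$ times with one sign and $k-r$ times with the other, as in \cite{sun}. If such a BN has no self-loops, then $\mu(N)=\sum_r r|M_r|$.

\bigskip
\noindent{\bf Problem.} For $0\leq\nu\leq k$, estimate
$$
\varphi(k,\nu)=\inf\left\{\frac{n-c(N)}{n}\;\middle|\; N\text{ is a $k$-$k$-BN without self-loops and }\nu(N)\leq\nu\right\}.
$$

\section{Boolean networks consisting of simple AND functions}
For simple AND functions the worst case can be found exactly.

\begin{proposition}\label{prop:and}
If $2k$ divides $n$, there is a simple $k$-$k$-AND-BN $N$ without self-loops such that $c(N)\geq(1-\frac1{2k})n$.
\end{proposition}
(Proof)
Divide $V$ into blocks of $2k$ nodes and each block into two halves. Assign to each node the AND of the opposite half of its block. Two uncontrolled nodes in the same half have equal states at all times $t\geq1$. Two uncontrolled nodes in opposite halves of a block remain $0$ forever if both start at $0$. Hence each block has at most one uncontrolled node.
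\qed

\begin{theorem}\label{thm:and}
Every simple $k$-$k$-AND-BN $N$ without self-loops satisfies $c(N)\leq(1-\frac1{2k})n$.
\end{theorem}
(Proof)
Let $A$ be a maximal set of nodes that induces no directed cycle. Each $i\notin A$ lies on a cycle in $A\cup\{i\}$. This cycle is not a self-loop, so $i\in\Gamma^-(A)$. Thus $|\Gamma^-(A)|\geq n-|A|$. Counting the $k|A|$ edges that end in $A$ gives $|\Gamma^-(A)|\geq|A|$. Therefore $|\Gamma^-(A)|\geq n/2$.

Let $S\subseteq A$ be minimal with $\Gamma^-(S)=\Gamma^-(A)$. Then $|S|\geq n/(2k)$, and each $j\in S$ has an input $p(j)$ that is an input of no other node of $S$. We check that $U=V\setminus S$ is a control node set. This step is essentially the sufficiency part of the criterion in \cite{weiss}.

For a state $\xvec$, let $P(\xvec)$ be the state in which $p(j)$ has the value $x_j$ for each $j\in S$ and all other nodes have the value $1$. Then $f_j(P(\xvec))=x_j$ for $j\in S$, so $\xvec$ can be reached from $P(\xvec)$ in one step. If a node of $S$ is $0$ in $P^r(\xvec)$, then it starts a directed walk of length $r$ inside $S$. Since $S$ is acyclic, $P^{|S|}(\xvec^T)$ equals $1$ on $S$. Finally, start from any $\xvec^0$ and hold all control nodes at $1$. The nodes of $S$ become $1$ in topological order, after which $P^{|S|}(\xvec^T)$ is reached in one more step.
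\qed

\begin{remark}
Exchanging $0$ and $1$ gives the same two results for simple OR functions.
\end{remark}

\section{Boolean networks consisting of AND/OR functions and negations}
With negations, the blocks in Proposition \ref{prop:and} can be made much larger. The following construction uses the classical cyclic decomposition of the complete graph $K_{2rh+1}$ into copies of $K_{r,h}$, due to Rosa \cite{rosa}.

\begin{proposition}\label{prop:neg}
Let $r$ be an integer with $1\leq r\leq k/2$, and suppose that $m=2r(k-r)+1$ divides $n$. There is a $k$-$k$-AND-BN $N$ with negation and without self-loops such that $V=M_r$ and $c(N)\geq(1-\frac1m)n$.
\end{proposition}
(Proof)
It suffices to construct one block of $m$ nodes and take disjoint copies. Let $h=k-r$ and, with subscripts modulo $m$, let
$$
x_i(t+1)=\bigwedge_{a=1}^{h}x_{i+a}(t)\;\land\;\bigwedge_{s=1}^{r}\overline{x_{i+sh+1}(t)}.
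$$
The $k$ offsets are distinct and nonzero modulo $m$. Hence the block is a $k$-$k$-BN without self-loops, and all its nodes lie in $M_r$.

The numbers $sh+1-a$ take all the values $1,\ldots,rh$, and $m=2rh+1$. So any two distinct nodes can be named $i$ and $j$ in such a way that $j+a\equiv i+sh+1$ for some $a$ and $s$. The variable $x_{j+a}$ then occurs unnegated in $f_j$ and negated in $f_i$. If both nodes are uncontrolled, then $x_i(t)=x_j(t)=1$ is impossible for $t\geq1$. Hence the block has at most one uncontrolled node.
\qed

\begin{example}
For $k=4$ and $r=2$, the construction is
$$
x_i(t+1)=x_{i+1}(t)\land x_{i+2}(t)\land\overline{x_{i+3}(t)}\land\overline{x_{i+5}(t)},\qquad i\in\mathbb Z_9.
$$
This BN needs $8$ control nodes. By Theorem \ref{thm:and}, at most $7$ are needed once the negations are removed.
\end{example}

\begin{theorem}\label{thm:neg}
Every $k$-$k$-AND-BN $N$ with negation and without self-loops satisfies $c(N)\leq(1-\frac1L)n$, where
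$$
L=\frac2n\sum_r r(k-r)|M_r|+4k-1.
$$
\end{theorem}
(Proof)
For each node $j$, choose an input $p(j)$, and choose values $\alpha_j(i)$ for the other inputs $i$ under which $f_j$ equals $x_{p(j)}$ or its negation. Join two distinct nodes $j,j'$ by an undirected edge if
\begin{itemize}
\item[(i)] one is an input of the other, or
\item[(ii)] $p(j)\in\Gamma^-(j')$ or $p(j')\in\Gamma^-(j)$, or
\item[(iii)] $\alpha_j(i)$ and $\alpha_{j'}(i)$ are both defined and differ for some $i$.
\end{itemize}
There are at most $kn$ pairs of type (i) and at most $(k-1)n$ of type (ii). The value $\alpha_j(i)$ is the one that satisfies the literal of $x_i$ in $f_j$, so each $i\in M_r$ causes at most $r(k-r)$ pairs of type (iii). The average degree of the resulting graph is therefore at most $L-1$. By Tur\'an's theorem \cite{turan}, a graph with $n$ vertices and average degree at most $L-1$ has an independent set $S$ with $|S|\geq n/L$.

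Let $U=V\setminus S$. By (i) and the absence of self-loops, $\Gamma^-(S)\subseteq U$. By (ii) and (iii), at $t=1$ we can impose all the values $\alpha_j(i)$ for $j\in S$ and still choose the values of the nodes $p(j)$ independently. Thus any target is reached at $t=2$.
\qed

\begin{remark}
For $V=M_r$ and $r\to\infty$, the values of $L$ in Proposition \ref{prop:neg} and Theorem \ref{thm:neg} are both $(1+o(1))2r(k-r)$. For BNs without self-loops, these are the two bounds asked for in \cite{sun}.
\end{remark}

When $r$ is small compared with $k$, using AND and OR together nearly doubles the block size.

\begin{proposition}\label{prop:mix}
Let $r$ be an integer with $1\leq r\leq k/2-1$, and suppose that $L=4r(k-2r-1)+2$ divides $n$. There is a $k$-$k$-BN $N$ without self-loops, in which each function is an AND or an OR of literals, such that $\nu(N)\leq r$ and $c(N)\geq(1-\frac1L)n$.
\end{proposition}
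(Proof)
Again one block suffices. Let $h=k-2r-1\geq1$ and $m=2rh+1=L/2$. The block has variables $x_i,y_i$ for $i\in\mathbb Z_m$, with
\begin{eqnarray*}
x_i(t+1)&=&\bigwedge_{a=1}^{h}x_{i+a}(t)\;\land\;\bigwedge_{s=1}^{r}\overline{x_{i+sh+1}(t)}\;\land\;\bigwedge_{s=1}^{r+1}y_{i+sh}(t),\\
y_i(t+1)&=&\bigvee_{a=1}^{h}y_{i+a}(t)\;\lor\;\bigvee_{s=1}^{r}\overline{y_{i+sh+1}(t)}\;\lor\;\bigvee_{s=1}^{r+1}x_{i+sh}(t).
\end{eqnarray*}
The offsets $h,2h,\ldots,(r+1)h$ are distinct modulo $m$. All degrees equal $h+2r+1=k$, and there are no self-loops. Each function has $r$ negated literals, so $\nu(N)\leq r$.

Consider two uncontrolled nodes at a time $t\geq1$. As in Proposition \ref{prop:neg}, two $x$-nodes cannot both be $1$, and two $y$-nodes cannot both be $0$. It remains to consider a pair $x_i,y_j$. The numbers $sh-a$ with $1\leq s\leq r+1$ and $1\leq a\leq h$ include $0,\ldots,rh$. So for some $a$ and $s$, either $i+a\equiv j+sh$ or $j+a\equiv i+sh$. In the first case $x_{i+a}$ occurs unnegated in both rules, and in the second case $y_{j+a}$ does. In either case $x_i(t)=1$ implies $y_j(t)=1$. Hence the block has at most one uncontrolled node.
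\qed

\section{Boolean networks consisting of arbitrary functions}
First, the proof of Theorem \ref{thm:neg} gives a bound that does not depend on signs.

\begin{theorem}\label{thm:all}
Every $k$-$k$-BN $N$ without self-loops satisfies $c(N)\leq(1-\frac1L)n$, where $L=\lfloor k^2/2\rfloor+4k-1$.
\end{theorem}
(Proof)
Since $f_j$ is nonconstant, $p(j)$ and $\alpha_j$ can be chosen as in the proof of Theorem \ref{thm:neg}. Each node $i$ causes at most $\lfloor k^2/4\rfloor$ pairs of type (iii), and $2\lfloor k^2/4\rfloor=\lfloor k^2/2\rfloor$. The rest of that proof is unchanged.
\qed

\bigskip

This argument does not benefit from monotonicity: an AND node and an OR node already request opposite values from a common input. To take $\nu$ into account, we need two lemmas. The first places no restriction on the number of inputs of a function.

\begin{lemma}\label{lem:mono}
Let $g_1,\ldots,g_m$ be nonconstant monotone Boolean functions of variables $z_v$, $v\in B$, such that at most $k$ of them depend on any one variable. Then there is $S\subseteq\{1,\ldots,m\}$ with $|S|\geq m/(2k)$ such that $(g_j)_{j\in S}$ takes all $2^{|S|}$ values.
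\end{lemma}
(Proof)
Assume $m\geq1$, and let $A_j\subseteq B$ be the set of variables on which $g_j$ depends. For $X\subseteq B$, let ${\bf 1}_X$ be the assignment that is $1$ exactly on $X$. For $J\subseteq\{1,\ldots,m\}$, call $(J,X)$ \emph{admissible} if $g_j({\bf 1}_X)=1$ for all $j\in J$. In that case $A_j\cap X\neq\emptyset$ for $j\in J$, so
$$
\tau(J,X)=\max\Big\{\sum_{j\in J}w_j\;\Big|\;w\geq0,\ \sum_{j\in J:\,v\in A_j}w_j\leq1\text{ for all }v\in X\Big\}
$$
is finite. The pair $(\{1,\ldots,m\},B)$ is admissible, and the choice $w_j=1/k$ shows that its value is at least $m/k$. Among the admissible pairs with $\tau(J,X)\geq m/k$, choose one that minimizes $|J|+|X|$. Minimality has two consequences.

First, an optimal $w$ is positive on all of $J$, since an index of weight zero could be deleted. By linear programming duality and complementary slackness, there are weights $\lambda_v\geq0$ on $X$ such that, writing $\lambda(Y)=\sum_{v\in Y}\lambda_v$,
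\begin{equation}\label{eq:dual}
\lambda(X)=\tau(J,X)\geq\frac mk,\qquad \lambda(A_j\cap X)=1\quad\text{for all }j\in J.
\end{equation}

Second, $(J,X\setminus\{v\})$ is not admissible for any $v\in X$, since deleting a constraint cannot decrease the maximum. So for each $v\in X$ we can choose $j(v)\in J$ with
\begin{equation}\label{eq:pivot}
g_{j(v)}({\bf 1}_X)=1,\qquad g_{j(v)}({\bf 1}_{X\setminus\{v\}})=0.
\end{equation}
In particular, $v\in A_{j(v)}$.

We now use the weighted greedy argument of Harutyunyan, Le, Newman and Thomass\'e \cite[Lemmas 2.1 and 2.2]{hlnt}. Let
$$
R(v)=\{v'\in X\mid v'\in A_{j(v)}\text{ or }v\in A_{j(v')}\}.
$$
Note that $v\in R(v)$. For every $Y\subseteq X$, Eq. (\ref{eq:dual}) gives
$$
\sum_{v\in Y}\lambda_v\,\lambda(R(v)\cap Y)\leq2\sum_{v\in Y}\lambda_v\,\lambda(A_{j(v)}\cap Y)\leq2\lambda(Y).
$$
Hence, if $\lambda(Y)>0$, some $v\in Y$ has $\lambda(R(v)\cap Y)\leq2$. Starting from $Y=X$, repeatedly select such a $v$ and delete $R(v)$ from $Y$, until $\lambda(Y)=0$. The set $T$ of selected variables has $|T|\geq m/(2k)$, and $v'\notin A_{j(v)}$ for distinct $v,v'\in T$.

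Fix the variables in $X\setminus T$ to $1$ and those outside $X$ to $0$. For $v\in T$, the function $g_{j(v)}$ now depends only on $z_v$, and by Eq. (\ref{eq:pivot}) it equals $z_v$. Thus the indices $j(v)$, $v\in T$, are distinct and form the required set $S$.
\qed

\bigskip

The second lemma is a known consequence of an inequality of Moon and Moser \cite{moon}. We include the standard proof.

\begin{lemma}\label{lem:mm}
Let $H$ be a graph with $q$ vertices and average degree at most $D-1$, and let $n_r$ be the number of its independent sets of size $r$. If $r\geq0$ and $rD<q$, then $n_r>0$ and $(r+1)n_{r+1}\geq(q-rD)n_r$.
\end{lemma}
(Proof)
Say that a vertex $v$ \emph{extends} an independent set $I$ if $v\notin I$ and $I\cup\{v\}$ is independent. Let $e(I)$ be the number of such vertices. The mean of $e(I)$ over independent sets of size $r$ is $e_r=(r+1)n_{r+1}/n_r$. We have $e_0=q$ and $e_1\geq q-D$.

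Let $r\geq2$ and $rD<q$. By induction, $e_{r-1}\geq q-(r-1)D>0$, so $n_r>0$. If $I$ is independent and $|I|=r$, a vertex that does not extend $I$ extends at most one of the sets $I\setminus\{i\}$. Therefore $\sum_{i\in I}e(I\setminus\{i\})\leq(r-1)e(I)+q$. Summing over $I$ and applying the Cauchy--Schwarz inequality gives
$$
n_r\big((r-1)e_r+q\big)\geq\sum_{I'}e(I')^2\geq n_{r-1}e_{r-1}^2=rn_re_{r-1},
$$
where $I'$ ranges over the independent sets of size $r-1$. It follows that $e_r\geq q-rD$.
\qed

\bigskip

The next theorem permits self-loops. Call a node $j$ \emph{locked} if there is a value $a$ such that $f_j(\xvec)=a$ whenever $x_j=a$. A locked node belongs to every control node set. Let $Q$ be the set of nodes that are not locked and have an input other than themselves. In a $k$-$k$-BN without self-loops, $Q=V$.

\begin{theorem}\label{thm:main}
Let $N$ be a BN in which every outdegree is at most $k$. Suppose that $q=|Q|>0$, and let $D=2k+1+2(k-1)\mu(N)/q$. Then $N$ has a control node set of size at most
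$$
n-\frac{q}{2\big(\sqrt D+\sqrt{2k}\big)^2}
$$
with which any initial state can be driven to any target state at $t=4$.
\end{theorem}
(Proof)
Fix signs for which there are $\mu(N)$ discordant edges. For $B\subseteq V$ and $b\in\{0,1\}$, we write $z_B=b$ if $z_i=b$ for all $i\in B$. For $j\in Q$, call $a\in\{0,1\}$ a \emph{ready value} of $j$ if $f_j$ is nonconstant on the states with $x_j=a$. Each $j\in Q$ has a ready value, because it has an input other than itself. We use two observations.
\begin{itemize}
\item[(F1)] If $a$ is a ready value of $j$, then for either value of $x_j$, some values of the other nodes give $f_j=a$. For $x_j=a$ this holds by definition, and for $x_j=1-a$ it holds because $j$ is not locked.
\item[(F2)] Suppose that $j\notin B$ and that all edges from $B$ to $j$ are concordant. If $f_j=a$ at some state, then $f_j=a$ still holds after the nodes of $B$ are changed so that $z_B=a$.
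\end{itemize}

Call $S\subseteq V$ \emph{free} if, with $U=V\setminus S$, any initial state can be driven to any target at $t=4$. To verify this, it is enough to give the nodes of $S$ their target values at $t=4$. Let $d$ be the maximum size of a free set. For $j\in Q$, (F1) lets us make $x_j(3)$ a ready value, so $\{j\}$ is free and $d\geq1$. We must show that $q\leq2d(\sqrt D+\sqrt{2k})^2$.

For $j\in Q$, let $E_j$ consist of $j$ and all nodes $i$ such that $(i,j)$ is a discordant edge. Define a graph $H$ on $Q$ by joining distinct $j,j'$ if $E_j\cap\Gamma^-(j')\neq\emptyset$ or $E_{j'}\cap\Gamma^-(j)\neq\emptyset$. The node $j$ is an input of at most $k$ nodes, and each other member of $E_j$ is an input of at most $k-1$ nodes besides $j$. So $H$ has at most $kq+(k-1)\mu(N)$ edges, and its average degree is at most $D-1$.

Let $I$ be independent in $H$ and let $j$ extend $I$. Then $j\notin\Gamma^-(I)$, and all edges from $\Gamma^-(I)$ to $j$ are concordant. We say that $I$ \emph{dominates} $j$ if $j$ extends $I$ and, for all $a,b\in\{0,1\}$, the function $f_j$ is constant on the states with $x_j=a$ and $z_{\Gamma^-(I)}=b$.

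\medskip
\noindent{\bf Claim 1.} \emph{Every independent set $I$ has at most $2d$ members $j$ that are not dominated by $I\setminus\{j\}$.}

For each such $j$, choose $a_j$ and $b_j$ so that $f_j$ is nonconstant on the states with $x_j=a_j$ and $z_{\Gamma^-(I\setminus\{j\})}=b_j$. In particular, $a_j$ is a ready value. Fix $b\in\{0,1\}$, and let $S$ be the set of these nodes with $b_j=b$. It suffices to show that $S$ is free.

Let $C$ be the set of nodes that are inputs of at least two members of $I$, and let $P_j=\Gamma^-(j)\setminus(C\cup\{j\})$ for $j\in S$. No member of $I$ is an input of another member. Hence $C$ and the sets $P_j$ are pairwise disjoint and lie outside $I$, so they consist of control nodes. Moreover, $\Gamma^-(j)\cap C=\Gamma^-(j)\cap\Gamma^-(I\setminus\{j\})$, and all edges from $C$ to $j$ are concordant. By choosing the values on $P_j$, we can make the following moves independently for each $j\in S$.
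\begin{itemize}
\item[(M1)] If $z_C=a_j$, we can make the next value of $x_j$ equal to $a_j$, whatever its present value. This follows from (F1) and (F2).
\item[(M2)] If $z_C=b$ and $x_j=a_j$, we can choose the next value of $x_j$ freely. This follows from the choice of $a_j$ and $b_j$.
\end{itemize}
At $t=1$, set $z_C=1-b$ and apply (M1) to the nodes with $a_j=1-b$. At $t=2$, set $z_C=b$, keep those nodes at $a_j$ by (M2), and apply (M1) to the nodes with $a_j=b$. Now $x_j(3)=a_j$ for all $j\in S$. At $t=3$, set $z_C=b$ and use (M2) to obtain the target values. This proves Claim 1.

\medskip
\noindent{\bf Claim 2.} \emph{Every independent set $I$ dominates at most $4kd$ nodes.}

Let $B=\Gamma^-(I)$. Fix $a\in\{0,1\}$, and let $W$ be the set of nodes dominated by $I$ that have $a$ as a ready value. It suffices to show that $|W|\leq2kd$. We have $W\cap B=\emptyset$, and each $j\in W$ satisfies
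\begin{eqnarray}
f_j=a&&\text{whenever }z_B=a,\label{eq:reset}\\
f_j=1-a&&\text{whenever }z_B=1-a\text{ and }x_j=a.\label{eq:other}
\end{eqnarray}
Indeed, for either value of $x_j$, (F1) and (F2) give one state with $z_B=a$ and $f_j=a$, and domination extends this to all such states. Similarly, since $a$ is a ready value, (F2) gives one state with $x_j=a$, $z_B=1-a$ and $f_j=1-a$, and domination gives Eq. (\ref{eq:other}).

For $j\in W$, let $g_j$ be the function of $(z_i)_{i\in B}$ obtained from $f_j$ by fixing $x_i=a$ for all $i\notin B$. It is monotone because the edges from $B$ to $j$ are concordant, and it is nonconstant by Eqs. (\ref{eq:reset}) and (\ref{eq:other}). By Lemma \ref{lem:mono}, there is $S\subseteq W$ with $|S|\geq|W|/(2k)$ such that $(g_j)_{j\in S}$ takes all values.

This set $S$ is free. At $t=2$, set $z_B=a$. By Eq. (\ref{eq:reset}), $x_j(3)=a$ for all $j\in S$. At $t=3$, set $x_i=a$ for all control nodes $i\notin B$, and choose the values on $B$ so that the functions $g_j$, $j\in S$, take the target values. Thus $|W|/(2k)\leq d$, which proves Claim 2.

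\medskip
Finally, we combine the claims. Put $\delta=2d$, $K=2k$, $s=\lceil\delta\sqrt{K/D}\,\rceil\geq1$ and $r=\delta+s-1$. Count the pairs $(I,j)$ in which $I$ is an independent set of size $r$ that dominates $j$. By Claim 1, every independent set of size $r+1=\delta+s$ has at least $s$ members that are dominated by the rest of the set. So there are at least $sn_{r+1}$ pairs. By Claim 2, there are at most $K\delta n_r$. If $rD<q$, Lemma \ref{lem:mm} therefore gives
$$
q-rD\leq\frac{(r+1)n_{r+1}}{n_r}\leq K\delta\left(1+\frac\delta s\right).
$$
If $rD\geq q$, the inequality between the outer terms is trivial. Since $s-1\leq\delta\sqrt{K/D}\leq s$, we obtain
$$
q\leq\delta D+\delta\sqrt{KD}+K\delta+\delta\sqrt{KD}=2d\big(\sqrt D+\sqrt{2k}\big)^2.
$$
\qed

\begin{remark}\label{rem}
We have $2(\sqrt D+\sqrt{2k})^2\leq4(D+2k)=16k+4+8(k-1)\mu(N)/q$. In particular, a $k$-$k$-BN with monotone functions and $\ell$ locked nodes satisfies
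$$
\ell\leq c(N)\leq n-\frac{n-\ell}{16k+4}.
$$
In the worst case example of \cite{sun}, every node is locked.
\end{remark}

We can now answer the problem of Section \ref{sec:def}.

\begin{theorem}\label{thm:phi}
For all $k\geq2$ and $0\leq\nu\leq k$,
$$
\frac1{18k(1+\nu)}\leq\varphi(k,\nu)\leq\frac4{k(1+\nu)}.
$$
Moreover, as $k\to\infty$,
$$
\varphi(k,\nu)=\begin{cases}
\dfrac{1+o(1)}{4k\nu}&\text{if }\nu\to\infty\text{ and }\nu=o(k),\\[10pt]
\dfrac{2+o(1)}{k^2}&\text{if }\nu\geq k/4.
\end{cases}
$$
\end{theorem}
(Proof)
The first lower bound follows from Theorem \ref{thm:main} and Remark \ref{rem} with $q=n$, since $16k+4+8(k-1)\nu\leq18k(1+\nu)$. If $\nu<1$, the upper bound follows from Proposition \ref{prop:and}. Otherwise, let $r=\min(\lfloor\nu\rfloor,\lfloor k/2\rfloor)$. Then $1+\nu\leq4r$ and $2r(k-r)+1\geq rk$, so the upper bound follows from Proposition \ref{prop:neg}.

Suppose that $\nu\to\infty$ and $\nu=o(k)$. In Theorem \ref{thm:main} we have $D\leq(1+o(1))2k\nu$, so $\varphi(k,\nu)\geq(1-o(1))/(4k\nu)$. Proposition \ref{prop:mix} with $r=\lfloor\nu\rfloor$ gives the matching upper bound.

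Suppose that $\nu\geq k/4$. Theorem \ref{thm:all} gives $\varphi(k,\nu)\geq(2-o(1))/k^2$, and Proposition \ref{prop:mix} with $r=\lfloor k/4\rfloor$ gives the matching upper bound.
\qed

\section{Conclusion}
This paper determined, up to an absolute constant factor, the worst case fraction of nodes that can be left uncontrolled in a $k$-$k$-BN without self-loops, given a bound on the number of discordant edges. For such BNs, the results show the following.
\begin{itemize}
\item Without discordant edges, simple AND functions are within a constant factor of the hardest case (Proposition \ref{prop:and} and Theorem \ref{thm:main}). The order $1/k$, which was known with a better constant for majority functions \cite{fok1}, holds for every choice of monotone functions.
\item With arbitrary signs, AND functions with negation are asymptotically the hardest of all Boolean functions (Proposition \ref{prop:neg} with $r=\lfloor k/2\rfloor$, and Theorem \ref{thm:all}).
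\item If $\nu\to\infty$ and $\nu=o(k)$, AND functions alone are not the hardest case. By Theorem \ref{thm:neg}, they allow a fraction of at least $(1-o(1))/(2k\nu)$ to be left uncontrolled. Mixing AND with OR halves this fraction, and asymptotically no other functions reduce it further (Theorem \ref{thm:phi}).
\end{itemize}

Some constants remain open. We have not determined the leading constant of $\varphi(k,\nu)$ when $\nu$ is bounded, or when $\nu/k$ tends to a limit strictly between $0$ and $1/4$. For example, we only know that $\frac1{16k+4}\leq\varphi(k,0)\leq\frac1{2k}$. We also do not know whether $m/(2k)$ in Lemma \ref{lem:mono} can be replaced by $m/k$. The family containing $k$ copies of each variable shows that this would be best possible.

\end{document}
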